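\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Pbar}{\overline{\mathsf{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\clspan}{\overline{\operatorname{span}}\,}

\begin{document}

\title[Play operators and Beurling--Deny forms]{Play operators with consistent behaviour on jumps and Beurling--Deny forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

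\begin{abstract}
The play operator of a closed convex set has two natural extensions to discontinuous inputs of bounded variation. One resolves a jump by a projection, the other by running through the jump along a segment. In finite dimension Krej\v{c}\'i and Recupero proved that they coincide exactly for non-obtuse polyhedra. We solve the problem in every real Hilbert space. The extensions coincide if and only if the set is defined by linear inequalities, indexed by the positive cone of a vector lattice, whose Gram form satisfies the first Beurling--Deny condition. In separable spaces the form can be taken to be that of a symmetric positivity preserving semigroup. Among these sets, the centrally symmetric ones are boxes in $L^2$, and the bounded irreducible ones are closed convex hulls of sets whose squared distances form a resistance metric.
\end{abstract}

\maketitle

\section{Introduction}

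The sweeping process of J.J. Moreau \cite{Mor77} describes a point $y(t)$ of a real Hilbert space $\H$ which is dragged by a moving closed convex set $\C(t)$. An important case is $\C(t)=u(t)-\Z$, where $\Z$ is a fixed closed convex set and $u:[0,1]\to\H$ is a given input. If $u$ is Lipschitz continuous, the problem is to find a Lipschitz function $y$ such that $z:=u-y$ satisfies
\begin{alignat}{2}
 & z(t)\in\Z &\quad& \forall t\in[0,1], \label{play1}\\
 & z'(t)+N_\Z(z(t))\ni u'(t) && \text{for a.e. } t\in[0,1], \label{play2}\\
 & z(0)=z_0, \label{play3}
\end{alignat}
where $N_\Z$ is the exterior normal cone and $z_0\in\Z$. The map $(u,z_0)\mapsto y$ is the \emph{play operator}, a basic element of the theories of elastoplasticity and hysteresis (see, e.g., \cite{KraPok89,Kre96}).

When $u$ has bounded variation and jumps, one has to say what $z$ does at the jumps. Moreau's formulation gives an operator $\P$ which obeys the rule
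\begin{equation}\label{jumpP}
 z(t)=\Proj_\Z\big(z(t-)+u(t)-u(t-)\big).
\end{equation}
This is also the operator given by the integral formulation of \cite{KreLau02}, and it is continuous in the $BV$-norm \cite{KopRec16}. If instead $u$ is approximated by Lipschitz inputs in the strict topology of $BV$, the outputs converge to a second operator $\Pbar$, found by Recupero \cite{Rec11}. Recupero and Santambrogio \cite{RecSan} showed that $\Pbar$ solves a sweeping process with prescribed behaviour on jumps: the rule \eqref{jumpP} is replaced by the evolution \eqref{play1}--\eqref{play2} along the segment from $u(t-)$ to $u(t)$.

In general $\P\ne\Pbar$, so that the response to a sudden load differs from the limit of the responses to fast loads. It is natural to ask for which sets $\Z$ this ambiguity is absent. For $\dim\H<\infty$ the answer is due to Krej\v{c}\'i and Recupero \cite{KreRec14}: $\Z$ has to be a \emph{non-obtuse polyhedron}, that is
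\begin{equation}\label{nonobtuse}
 \Z=\{z:\ \ip{z}{n_i}\le b_i\ \ \forall i\in I\},\qquad \ip{n_i}{n_j}\le0\quad\text{for } i\neq j,
\end{equation}
with $I$ finite. Among polyhedra, the same class governs the directional differentiability of the play operator \cite{BroChr25}.

Models with a space variable require $\dim\H=\infty$, and to our knowledge no characterization has been available in this case. Allowing infinite $I$ in \eqref{nonobtuse} does not give the answer, because there are sets with $\P=\Pbar$ which have no face of codimension one. An example is the cone of nondecreasing functions in $L^2(0,1)$, for which the equality amounts to the projection formula of Natile and Savar\'e for sticky particles \cite{NatSav09}. The reduction of the Hele-Shaw flow to one obstacle problem at each time \cite{EllJan81} is a phenomenon of the same kind.

In this paper we determine all the sets for which $\P=\Pbar$, in an arbitrary Hilbert space. They are the nonempty sets
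\begin{equation}\label{BDintro}
 \Z=\{z\in\H:\ \ip{z}{\nabla f}\le m(f)\ \ \forall f\in E,\ f\ge0\},
\end{equation}
where $E$ is a vector lattice, $m:E\to\R$ and $\nabla:E\to\H$ are linear, and
\begin{equation}\label{BD}
 \norm{\nabla|f|}\le\norm{\nabla f}\qquad\forall f\in E.
\end{equation}
Inequality \eqref{BD} is the first Beurling--Deny condition of potential theory \cite{BeuDen58}. If $\H$ is separable, then $\Z$ is, within its closed affine hull, the constraint set of an obstacle problem for the generator of a symmetric positivity preserving semigroup. The main point is necessity. The space $\H$ carries no order and $\Z$ may have no facets, so the lattice has to be built from the jump rule alone. We then make the answer explicit for sets with interior points, for symmetric sets, for bounded irreducible sets and for cones.

The result can be seen as an infinite dimensional version of Coxeter's description of polyhedra without obtuse angles \cite{Cox34}, and of Fiedler's correspondence between non-obtuse simplices and electrical networks \cite{Fie11}. One step of the proof, Proposition \ref{P:cone}, concerns cones with an order preserving projection. Isac and N\'emeth \cite{IsaNem90} proved that such cones are latticial when they are generating (see also \cite{Ber93,Nem14}); our cones need not be generating. That step is also close in spirit to the equivalence between the balayage and contraction principles in a given function space (cf.\ \cite{Anc75}).

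Section \ref{S:prel} contains the preliminaries. The main theorem is stated in Section \ref{S:main} and proved in Section \ref{S:proofs}. Its consequences are collected in Section \ref{S:appl}.

\section{Preliminaries}\label{S:prel}

Throughout, $\H$ is a real Hilbert space and $\Z\subseteq\H$ is nonempty, closed and convex.

\subsection{Convex sets in Hilbert spaces}

We write $\Pi:=\Proj_\Z$ and $\H_\Z:=\clspan(\Z-\Z)$. For $p\in\Z$ the normal and tangent cones are
\[
 N(p)=N_\Z(p):=\{a:\ \ip{a}{z-p}\le0\ \ \forall z\in\Z\},\qquad T(p):=\overline{\textstyle\bigcup_{\lambda>0}\lambda(\Z-p)}.
\]
They are polar to each other. We have $x-\Pi x\in N(\Pi x)$, and
\begin{equation}\label{addnormal}
 a\in N(\Pi x)\ \Longrightarrow\ \Pi(x+a)=\Pi x .
\end{equation}
Two standard facts will be used (see, e.g., \cite{Zar71}). First, every vector is the orthogonal sum of its projections on two mutually polar closed convex cones. Second, the projections on an upward directed family of closed convex sets converge pointwise to the projection on the closure of the union. For a downward directed family they converge to the projection on the intersection, if this is nonempty. Applied to the sets $(\Z-p)/\lambda$, these facts give
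\begin{equation}\label{blowup}
 \lim_{\lambda\searrow0}\frac{p+\lambda x-\Pi(p+\lambda x)}{\lambda}=\Proj_{N(p)}x\qquad\forall p\in\Z,\ x\in\H.
\end{equation}

Let $\N:=\bigcup_{p\in\Z}N(p)$. For $a\in\N$ and $z\in\Z$ we set
\[
 \sigma(a):=\max_{p\in\Z}\ip{a}{p},\qquad s_z(a):=\sigma(a)-\ip{z}{a}\ge0,\qquad F(a):=\{p\in\Z:\ a\in N(p)\}.
\]
The sets $F(a)$ are the \emph{exposed faces} of $\Z$. The functions $\sigma$ and $s_z$ are additive and positively homogeneous on each $N(p)$. For an exposed face $F$ we denote by $Q_F$ the orthogonal projection on $\clspan(F-F)$. We have
\begin{equation}\label{facelimit}
 \lim_{\lambda\to\infty}\Pi(z+\lambda a)=\Proj_{F(a)}z\qquad\forall a\in\N,\ z\in\Z.
\end{equation}
Indeed $z_\lambda:=\Pi(z+\lambda a)$ minimizes $\frac12\norm{x-z}^2+\lambda s_x(a)$ over $x\in\Z$. Comparison with $q:=\Proj_{F(a)}z$ gives $\norm{z_\lambda-z}\le\norm{q-z}$ and $s_{z_\lambda}(a)\to0$. Hence $q$ is the only weak cluster point of $z_\lambda$, and the bound on the norm makes the convergence strong.

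\subsection{Vector lattices}

If $E$ is a vector lattice, $E_+$ denotes its positive cone, and $f^\pm$, $|f|$, $f\wedge g$ have their usual meaning. We need the representation theorem of Kakutani, Bohnenblust and Nakano \cite[Theorem 1.b.2]{LinTza79}: if $1\le r<\infty$, a Banach lattice in which $\norm{f+g}^r=\norm f^r+\norm g^r$ whenever $f\wedge g=0$ is isometric and lattice isomorphic to a space $L^r(\nu)$.

\begin{Def}
A linear map $\nabla$ from a vector lattice $E$ to $\H$ is a \emph{Beurling--Deny map} if it satisfies \eqref{BD}. For a linear functional $m$ on $E$, the set in \eqref{BDintro} is denoted by $\Z(\nabla,m)$. If it is nonempty, we call it a \emph{Beurling--Deny set}.
\end{Def}

No topology on $E$ is assumed. Condition \eqref{BD} says that $\ip{\nabla f^+}{\nabla f^-}\le0$, or equivalently that $\ip{\nabla f}{\nabla g}\le0$ whenever $f\wedge g=0$. It implies
\begin{equation}\label{BDplus}
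 \norm{\nabla f^+}^2\le\ip{\nabla f^+}{\nabla f},\qquad\norm{\nabla f^\pm}\le\norm{\nabla f}.
\end{equation}
The sets \eqref{nonobtuse}, with $I$ arbitrary, are obtained when $E$ consists of the finitely supported functions on $I$, $\nabla f=\sum f(i)n_i$ and $m(f)=\sum f(i)b_i$.

\subsection{The two play operators}

For $v\in\H$ and $z_0\in\Z$, let $S^v_tz_0$ be the value at time $t\ge0$ of the solution of $z'+N(z)\ni v$, $z(0)=z_0$. Then $(S^v_t)_{t\ge0}$ is a semigroup and $S^v_t=S^{tv}_1$. The convergence of the catching-up algorithm \cite{Mor77} gives
\begin{equation}\label{catch}
 S^v_1z_0=\lim_{k\to\infty}\big(\Pi(\,\cdot+v/k)\big)^kz_0 .
\end{equation}

Let $u:[0,1]\to\H$ be right continuous and of bounded variation, and let $z_0\in\Z$. We denote by $\P(u,z_0)$ Moreau's solution of the sweeping process driven by $u(t)-\Z$ and starting from $u(0)-z_0$. We set $\Pbar(u,z_0):=\P(\widetilde u,z_0)\circ\ell_u$. Here $\ell_u$ is the normalized arc length of $u$, and $\widetilde u$ is the Lipschitz curve with $u=\widetilde u\circ\ell_u$ which fills the jumps with segments.

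By \cite[Theorem 5.5]{RecSan}, $y=\Pbar(u,z_0)$ is the only right continuous $BV$ function which satisfies the constraint, the initial condition, Moreau's differential inclusion on the continuity set of $u$, and
\begin{equation}\label{jumpPbar}
 z(t)=S_1^{u(t)-u(t-)}z(t-),\qquad z=u-y,
\end{equation}
at the jumps of $u$. The function $\P(u,z_0)$ satisfies the same conditions with \eqref{jumpP} in place of \eqref{jumpPbar}.

\section{Main result}\label{S:main}

\begin{Thm}\label{T:main}
Let $\Z$ be a nonempty closed convex subset of a real Hilbert space $\H$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\P(u,z_0)=\Pbar(u,z_0)$ for every right continuous $u$ of bounded variation and every $z_0\in\Z$.
\item[(ii)] $\Pi\big(\Pi(z+sv)+tv\big)=\Pi\big(z+(s+t)v\big)$ for all $z\in\Z$, $v\in\H$ and $s,t>0$.
\item[(iii)] If $F$ is an exposed face of $\Z$, $z\in\Z$ and $q=\Proj_Fz$, then $q-z\in N(q)$.
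\item[(iv)] $\Z$ is a Beurling--Deny set.
\end{itemize}
If $\H$ is separable, they are also equivalent to the following one.
\begin{itemize}
\item[(v)] There are a point $z_*\in\Z$, a probability space $(X,\mu)$, a dense vector sublattice $\mathcal F$ of $L^2(\mu)$ and a closed Beurling--Deny map $\nabla:\mathcal F\to\H_\Z$ such that
\[
 \Z=z_*+\Big\{z\in\H_\Z:\ \ip{z}{\nabla f}\le\int_Xf\,d\mu\ \ \forall f\in\mathcal F_+\Big\}.
\]
\end{itemize}
\end{Thm}

The constraint in (v) is the weak form of $\nabla^*z\le1$. For a closed densely defined operator, the Beurling--Deny condition means that the semigroup $e^{-t\nabla^*\nabla}$ preserves positivity. We do not claim that this semigroup is Markovian.

\section{Proofs}\label{S:proofs}

We begin with the equivalence of the first three conditions.

\begin{Lem}\label{L:i-ii}
Conditions {\rm(i)} and {\rm(ii)} are equivalent.
\end{Lem}

\begin{proof}
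Suppose that (i) holds. Testing it on step inputs with one jump, we get $S^v_1z=\Pi(z+v)$ for all $z\in\Z$ and $v\in\H$. Then (ii) is the semigroup property of $S^v_t=S^{tv}_1$. Conversely, (ii) and \eqref{catch} give $S_1^vz=\Pi(z+v)$. So the rules \eqref{jumpP} and \eqref{jumpPbar} agree, and $\P(u,z_0)$ solves the problem which characterizes $\Pbar(u,z_0)$.
\end{proof}

\begin{Lem}\label{L:ii-iii}
Each of the conditions {\rm(ii)} and {\rm(iii)} is equivalent to
\begin{equation}\label{persist}
 N(p)\subseteq N\big(\Pi(p+t(p-z))\big)\qquad\forall p,z\in\Z,\ t>0.
\end{equation}
If they hold, then for all $a\in\N$, $z\in\Z$, $\lambda>0$ and $p\in F:=F(a)$ we have
\begin{gather}
 z+\lambda a-\Pi(z+\lambda a)\in N(\Proj_Fz), \label{normalatlimit}\\
 \Proj_Fz=p+Q_F(z-p),\qquad \Proj_Fz-z\in N(p). \label{faceproj}
\end{gather}
\end{Lem}

\begin{proof}
Assume (ii). Take $p,z\in\Z$, $t>0$ and $a\in N(p)$, and put $x:=p+t(p-z)$. For $\lambda\ge0$ and $v:=p-z+\lambda a$ we have $\Pi(z+v)=p$. Hence (ii) with $s=1$ reads
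\[
 \Pi(x+t\lambda a)=\Pi(x+(1+t)\lambda a).
\]
The continuous function $\lambda\mapsto\Pi(x+\lambda a)$ on $[0,\infty[$ is thus invariant under $\lambda\mapsto\lambda t/(1+t)$, so it is constant. Therefore $x-\Pi x+\lambda a\in N(\Pi x)$. Dividing by $\lambda\to\infty$ we get \eqref{persist}.

Assume \eqref{persist}. Given $z,v,s,t$ as in (ii), put $p:=\Pi(z+sv)$, $a:=z+sv-p\in N(p)$ and $x:=p+\frac ts(p-z)$. Then
\[
 p+tv=x+\tfrac ts\,a,\qquad z+(s+t)v=x+\big(1+\tfrac ts\big)a .
\]
By \eqref{persist} and \eqref{addnormal} both points project on $\Pi x$. This proves (ii). It also shows that the cone $N(\Pi(z+sv))$ increases with $s>0$.

Now take $a\in\N$, $z\in\Z$ and $q:=\Proj_{F(a)}z$. By the monotonicity just observed, $a_\lambda:=z+\lambda a-\Pi(z+\lambda a)$ is normal to $\Z$ at $\Pi(z+\lambda'a)$ for all $\lambda'\ge\lambda$. So \eqref{facelimit} gives \eqref{normalatlimit}, and
\[
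 z-q=\lim_{\lambda\to\infty}(a_\lambda-\lambda a)\in\clspan N(q).
\]
Let $q':=\Pi(2q-z)$. By \eqref{persist} we have $N(q)\subseteq N(q')$, so $q'-q$ is orthogonal to $N(q)$ and hence to $z-q$. The inequality $\ip{2q-z-q'}{q-q'}\le0$ then gives $q'=q$. Thus $q-z\in N(q)$, which is (iii).

Finally assume (iii), and let $q=\Proj_Fz$. For $p\in F$ both $\ip{z-q}{p-q}$ and $\ip{q-z}{p-q}$ are nonpositive. So $q-z$ is orthogonal to $F-F$, and \eqref{faceproj} follows. To prove \eqref{persist}, let $a\in N(p)$, $F=F(a)$ and $x':=p+t(p-q)$. The nonexpansive map $p+Q_F(\,\cdot-p)$ fixes $x'$ and maps $\Z$ into $F$. By uniqueness of the nearest point, $\Pi x'\in F$. Since $p+t(p-z)=x'+t(q-z)$ and $q-z\in N(\Pi x')$, we conclude that $\Pi(p+t(p-z))=\Pi x'\in F(a)$.
\end{proof}

The next lemma, with $m_0=m_1$, shows that (iv) implies \eqref{persist}. The general case is used in Section \ref{SS:shape}.

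\begin{Lem}\label{L:suff}
Let $\nabla:E\to\H$ be a Beurling--Deny map, let $m_0,m_1$ be linear functionals on $E$, and let $m_2:=m_1+t(m_1-m_0)$ with $t>0$. Assume that the sets $\Z_j:=\Z(\nabla,m_j)$ are nonempty. If $z\in\Z_0$, $p\in\Z_1$, $x:=p+t(p-z)$ and $q:=\Proj_{\Z_2}x$, then $N_{\Z_1}(p)\subseteq N_{\Z_2}(q)$.
\end{Lem}

\begin{proof}
The functionals
\[
 \alpha_0:=m_0-\ip{z}{\nabla\,\cdot},\qquad\alpha_1:=m_1-\ip{p}{\nabla\,\cdot},\qquad\alpha_2:=m_2-\ip{q}{\nabla\,\cdot}
\]
are nonnegative on $E_+$, and
\begin{equation}\label{slack}
 \alpha_2=(1+t)\alpha_1-t\alpha_0+\ip{x-q}{\nabla\,\cdot}.
\end{equation}

Let $a\in N_{\Z_1}(p)$. We claim that there are $g_k\in E_+$ with $\nabla g_k\to a$ and $\alpha_1(g_k)\to0$. Otherwise $(a,0)$ can be strictly separated from the convex cone $\{(\nabla g,r):g\in E_+,\ r\ge\alpha_1(g)\}$ of $\H\times\R$. This gives $w\in\H$ and $\beta\ge0$ such that $\ip wa>0$ and $\ip{w}{\nabla g}\le\beta\alpha_1(g)$ on $E_+$. Then $p+w/(1+\beta)\in\Z_1$, which contradicts $a\in N_{\Z_1}(p)$. For the same reason there are $f_k\in E_+$ with $\nabla f_k\to x-q$ and $\alpha_2(f_k)\to0$.

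Fix $M>0$ and put $h_k:=(g_k-Mf_k)^+$, so that $0\le h_k\le g_k\le h_k+Mf_k$. By \eqref{BDplus} the sequence $\nabla h_k$ is bounded and
\[
 M\ip{\nabla f_k}{\nabla h_k}\le\ip{\nabla g_k}{\nabla h_k}-\norm{\nabla h_k}^2\le\tfrac14\norm{\nabla g_k}^2 .
\]
By \eqref{slack},
\[
 \alpha_2(g_k)\le M\alpha_2(f_k)+\alpha_2(h_k)\le M\alpha_2(f_k)+(1+t)\alpha_1(g_k)+\ip{x-q}{\nabla h_k}.
\]
Hence $\limsup_k\alpha_2(g_k)\le\norm a^2/(4M)$. As $M$ is arbitrary, $\alpha_2(g_k)\to0$. For $z'\in\Z_2$ we have $\ip{z'-q}{\nabla g_k}\le\alpha_2(g_k)$, and in the limit $\ip{z'-q}{a}\le0$.
\end{proof}

We turn to the construction of the lattice. Up to the end of the proof of Proposition \ref{P:glue} we assume that
\begin{equation}\label{standing}
 \Z\text{ satisfies (ii), and }\H_\Z=\H .
\end{equation}
The second condition implies that $N(p)\cap(-N(p))=\{0\}$ for all $p\in\Z$. It also implies that every nonzero $a\in\N$ has $s_z(a)>0$ for some $z\in\Z$.

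For $a,b\in\N$ we write
\[
 a\preceq b\quad\text{if there is $p\in\Z$ with }a\in N(p)\text{ and }b-a\in N(p).
\]
In that case the same holds at every $p'\in F(b)$, because $\ip{a}{p'-p}$ and $\ip{b-a}{p'-p}$ are nonpositive and have sum zero. It follows that $\preceq$ is a partial order on $\N$, and that
\begin{equation}\label{interval}
 \{a:\ a\preceq b\}=N(p)\cap(b-N(p))\qquad\text{whenever }b\in N(p).
\end{equation}
In particular this set is closed and convex, and on $N(p)$ the order $\preceq$ is the one induced by the cone $N(p)$.

The first assertion below is an abstract form of the least action principle for sandpiles \cite{FeyLevPer10}.

\begin{Lem}\label{L:least}
Assume \eqref{standing}. Let $z,p\in\Z$, $a\in\N$ and $\tau,\tau'\in T(p)$. Then
\begin{gather}
 z+a-\Pi(z+a)\preceq a,\qquad \Pi(z+a)-z\preceq a, \label{LA}\\
 \Proj_{N(p)}(\tau+a)\preceq a, \label{LAcone}\\
 \tau-\Proj_{T(p)}(\tau-\tau')\in T(p). \label{isotone}
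\end{gather}
\end{Lem}

\begin{proof}
Put $y:=\Pi(z+a)$, $b:=z+a-y$ and $q:=\Proj_{F(a)}z$. By \eqref{normalatlimit}, $b\in N(q)$. So the face $G:=F(b)$ contains both $y$ and $q$, and $Q_Gb=0$. Applying $Q_G$ to $y-q=(z-q)+a-b$ and using \eqref{faceproj}, we find
\[
 y-z=(\Proj_Gz-z)+Q_Ga .
\]
The first summand lies in $N(q)$ by \eqref{faceproj}. So does the second, because $a\in N(q)$ and hence
\[
 \ip{Q_Ga}{z'-q}=\ip{a}{\Proj_Gz'-q}\le0\qquad\forall z'\in\Z.
\]
Thus $a=b+(y-z)$ with both terms in $N(q)$, which is \eqref{LA}.

If $p+\lambda\tau\in\Z$ for small $\lambda>0$, apply \eqref{LA} to $p+\lambda\tau$ and $\lambda a$, divide by $\lambda$, and use \eqref{blowup}. This gives \eqref{LAcone} for a dense set of $\tau\in T(p)$, and so for all of them.

For \eqref{isotone}, let $\tau_1$ and $g$ be the projections of $\tau-\tau'$ on $T(p)$ and $N(p)$. Then $\tau-\tau_1=\tau'+g$, so $d:=\Proj_{N(p)}(\tau-\tau_1)$ satisfies $d\preceq g$ by \eqref{LAcone}. The numbers $\ip{d}{\tau_1}$ and $\ip{g-d}{\tau_1}$ are nonpositive and have sum zero, so they vanish. Therefore $\norm d^2=\ip{d}{\tau-\tau_1}=\ip d\tau\le0$. Hence $d=0$, that is $\tau-\tau_1\in T(p)$.
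\end{proof}

Property \eqref{isotone} is enough to turn each normal cone into a lattice.

\begin{Prop}\label{P:cone}
Let $N$ and $T$ be mutually polar closed convex cones in $\H$ with $N\cap(-N)=\{0\}$. Suppose that $\tau-\Proj_T(\tau-\tau')\in T$ for all $\tau,\tau'\in T$. Then $V:=\clspan N$ is a vector lattice with positive cone $N$, and $\ip{f^+}{f^-}\le0$ for every $f\in V$.
\end{Prop}

\begin{proof}
We work in $V$. Let $K:=-(T\cap V)$. The cones $K$ and $N$ are dual to each other in $V$, and $K\cap(-K)=\{0\}$. Write $x\le_Kw$ for $w-x\in K$. Since $T=(-K)\oplus V^\perp$, the hypothesis gives
\begin{equation}\label{isoK}
 w\in K,\quad x\le_Kw\quad\Longrightarrow\quad\Proj_Kx\le_Kw .
\end{equation}
With $w=0$ we see that $\Proj_K$ vanishes on $-K$. This means that $K\subseteq N$, whence
\begin{equation}\label{acute}
 \norm{w+w'}^2\ge\norm w^2+\norm{w'}^2\qquad\forall w,w'\in K.
\end{equation}

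\emph{Step 1.} We show that if $u_1+u_2=w_1+w_2$ with all terms in $K$, then some $2\times2$ matrix with entries in $K$ has row sums $u_i$ and column sums $w_j$.

Consider the matrices with entries in $K$, row sums $\le_Ku_i$ and column sums $\le_Kw_j$, ordered entrywise. By \eqref{acute} the entries are bounded, and $\norm{c'-c}^2\le\norm{c'}^2-\norm c^2$ when $0\le_Kc\le_Kc'$. So every chain converges to an upper bound, and there is a maximal matrix. Subtract its row and column sums from $u_i$ and $w_j$. The remainders $u_i',w_j'\in K$ satisfy
\[
 x:=u_1'-w_2'=w_1'-u_2',
\]
and no pair $u_i',w_j'$ has a nonzero common lower bound in $K$. By \eqref{isoK}, $\Proj_Kx$ is a lower bound of $u_1'$ and $w_1'$, and $\Proj_K(-x)$ is a lower bound of $u_2'$ and $w_2'$. Both projections vanish, so $x\in N\cap(-N)=\{0\}$. Then $u_1'=w_2'$ and $u_2'=w_1'$, and all four remainders must be zero.

\emph{Step 2.} Fix $f\in V$. Let $D:=N\cap(f+N)$ be the set of upper bounds of $0$ and $f$ for the order induced by $N$. Let $B:=\{g\in V:\ip{g}{g-f}\le0\}$, which is a closed ball. For $w\in K$ put
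\[
 \varphi(w):=\sup\{\ip fu:\ 0\le_Ku\le_Kw\}.
\]
The function $\varphi$ is finite by \eqref{acute} and subadditive by Step 1. Moreover
\begin{equation}\label{weakdual}
 \varphi(w)\le\ip gw\qquad\forall g\in D,\ w\in K .
\end{equation}
We claim that the set $D_w:=\{g\in D\cap B:\ip gw=\varphi(w)\}$ is nonempty.

Let $\eps>0$. By \eqref{acute} the convex function $\frac1{2\eps}\norm{w_1+w_2-w}^2-\ip f{w_2}$ is coercive on $K\times K$, so it has a minimizer $(w_1,w_2)$. With $g:=(w_1+w_2-w)/\eps$, the optimality conditions are
\[
 g\in N,\qquad g-f\in N,\qquad\ip g{w_1}=0,\qquad\ip{g-f}{w_2}=0 .
\]
Also $w_1=\Proj_K(w-w_2)$, so $u:=w-w_1$ lies in $K$ by \eqref{isoK}. From $\eps g=w_2-u$ we obtain
\[
 \eps\ip{g}{g-f}=-\ip{u}{g-f}\le0 .
\]
Thus $g\in D\cap B$, and
\[
 \ip gw=\ip gu=\ip fu-\eps\ip{g}{g-f}\le\varphi(w)+\tfrac\eps4\norm f^2 .
\]
Since $D\cap B$ is weakly compact, the claim follows as $\eps\to0$.

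\emph{Step 3.} By \eqref{weakdual} and subadditivity, $D_{w+w'}\subseteq D_w\cap D_{w'}$. So the weakly compact sets $D_w$ have a common point $g$. If $g'\in D$, then $\ip{g'-g}{w}\ge0$ for all $w\in K$, that is $g'-g\in N$. Hence $g$ is the least element of $D$. So $f^+$ exists and equals $g$, and $g\in B$ says that $\ip{f^+}{f^-}\le0$.
\end{proof}

Under \eqref{standing}, each space $V_p:=\clspan N(p)$ is therefore a vector lattice, in which $\norm{f^+}\le\norm f$. Next we compare normals attached to different points of $\Z$.

\begin{Lem}\label{L:meet}
Assume \eqref{standing}. Any $a,b\in\N$ have a greatest lower bound $a\wedge b$ in $(\N,\preceq)$. If $a\wedge b=0$, then $\ip ab\le0$.
\end{Lem}

\begin{proof}
We first prove that, for all $a,b\in\N$,
\begin{equation}\label{overlap}
 \ip ab>0\ \Longrightarrow\ \text{there is $c$ with }c\preceq a,\ c\preceq b\text{ and }\ip ac>0 .
\end{equation}
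Let $F:=F(b)$ and $J:=\bigcap_{q\in F}N(q)$. These cones are directed downward, since $N(\frac{q+q'}2)=N(q)\cap N(q')$. So $d:=\Proj_Ja$ is a limit of vectors $\Proj_{N(q)}a$, and \eqref{LAcone} gives $d\preceq a$. As $b\in J$ and $\ip ab>0$, we have $\ip ad=\norm d^2>0$. Also $d$ is orthogonal to $F-F$.

Fix $q\in F$. Since $\H_\Z=\H$, the vectors $\Proj_Fz-z=(Q_F-\mathrm{Id})(z-q)$, $z\in\Z$, span a dense subspace of $(F-F)^\perp$. By \eqref{facelimit} each of them is the limit of $\Pi(z+\lambda b)-z$, and $\Pi(z+\lambda b)-z\preceq\lambda b$ by \eqref{LA}. Hence there are $d_k\in V_q$ and $\lambda_k\ge1$ with $d_k\to d$ and $|d_k|\le\lambda_kb$ in the lattice $V_q$. In this lattice put
\[
 c_k:=d_k^+\wedge d,\qquad r_k:=d-c_k=(d-d_k^+)^+ .
\]
The sequence $r_k$ is bounded, $0\le r_k\le(d-d_k)^+$, and $\norm{(d-d_k)^+}\to0$. So every weak cluster point of $r_k$ lies in $N(q)\cap(-N(q))=\{0\}$. Thus $\ip a{c_k}\to\ip ad>0$. Since $c_k\preceq d\preceq a$ and $c_k\preceq\lambda_kb$, the vector $c:=c_k/\lambda_k$ satisfies \eqref{overlap} for large $k$.

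The second assertion of the lemma follows from \eqref{overlap}. For the first, let $a\in N(p)$ and $b\in N(q)$, and let $L$ be the closed convex set of their common lower bounds. Let $c,c'\in L$. The suprema of $c$ and $c'$ in $V_p$ and in $V_q$ are both $\preceq c+c'$, so by \eqref{interval} both lie in $N(p)\cap N(q)$. Each is then below the other. Hence they coincide and belong to $L$, and $L$ is directed upward.

For $c_0\in L$, let $c$ be the projection of $a$ on the closed convex set $\{c\in L:c_0\preceq c\}$. If $c'\preceq a-c$ and $c'\preceq b-c$, then $c+c'$ belongs to this set, so $\ip{a-c}{c'}\le0$. By \eqref{overlap} we get $\ip{a-c}{b-c}\le0$. Therefore the weakly compact sets
\[
 \{c\in L:\ c_0\preceq c,\ \ip{a-c}{b-c}\le0\},\qquad c_0\in L,
\]
are nonempty. Since $L$ is directed, they have a common point, which is the greatest element of $L$.
\end{proof}

It remains to glue the lattices $V_p$ together. This cannot be done inside $\H$, because positive combinations of normals at different points may vanish. The cancellation argument below is in the spirit of the embedding of partial semigroups into groups \cite{Bae49}.

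\begin{Prop}\label{P:glue}
Assume \eqref{standing}. There are a vector lattice $E$, a Beurling--Deny map $\nabla:E\to\H$, a linear functional $m$ on $E$ and a map $a\mapsto\widehat a$ from $\N$ to $E$ such that
\[
 \widehat0=0,\qquad\nabla\widehat a=a,\qquad m(\widehat a)=\sigma(a),
\]
and $E_+$ consists of the finite sums of elements $\widehat a$. Moreover $\Z=\Z(\nabla,m)$.
\end{Prop}

\begin{proof}
For $a\in\N$ define a function $\widehat a$ on $\N\times\Z$ by
\[
 \widehat a(b,z):=\sup_{\lambda>0}s_z(a\wedge\lambda b)\in[0,s_z(a)].
\]
Then $\widehat a(a,z)=s_z(a)$. If $a\wedge b=0$, then $a\wedge\lambda b=0$ for all $\lambda>0$, so $\widehat a(b,z)=0$.

The map $a\mapsto\widehat a$ is positively homogeneous. It is also additive on each $N(p)$, because for $a_1,a_2\in N(p)$ we have
\[
 (a_1+a_2)\wedge\lambda b\ \preceq\ a_1\wedge\lambda b+a_2\wedge\lambda b\ \preceq\ (a_1+a_2)\wedge2\lambda b .
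\]
The second inequality follows from \eqref{interval}. For the first, the Riesz decomposition property of $V_p$ writes the left side as $c_1+c_2$ with $c_i\preceq a_i$, and then $c_i\preceq\lambda b$ as well.

Let $E$ be the linear span of the functions $\widehat a$, with the pointwise order. Every $f\in E$ has a finite representation
\begin{equation}\label{repr}
 f=\sum_i\widehat{a_i}-\sum_j\widehat{b_j}.
\end{equation}
Call it \emph{reduced} if $a_i\wedge b_j=0$ for all $i,j$. Subtracting $a_i\wedge b_j$ from both $a_i$ and $b_j$ leaves two elements whose greatest lower bound is $0$. Since the terms only decrease, doing this once for each pair $(i,j)$ produces a reduced representation. By additivity on normal cones, this procedure changes neither $f$ nor the quantities
\begin{equation}\label{defnabla}
 \nabla f:=\sum_ia_i-\sum_jb_j,\qquad m(f):=\sum_i\sigma(a_i)-\sum_j\sigma(b_j).
\end{equation}

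For a reduced representation we have $f(b_j,z)\le-s_z(b_j)$ for all $j$ and $z$. So $f\ge0$ forces all the $b_j$ to vanish, and this identifies $E_+$. Likewise $f=0$ forces all the terms to vanish. Hence \eqref{defnabla} does not depend on the representation and defines linear maps on $E$.

Let \eqref{repr} be reduced. The function $\sum\widehat{a_i}$ is an upper bound of $0$ and $f$. Let $g=\sum\widehat{c_l}$ be another one. Reducing the pairs $(c_l,a_i)$ we get $g-\sum\widehat{a_i}=\sum\widehat{c_l'}-\sum\widehat{a_i'}$, with $a_i'\preceq a_i$. Then
\[
 g-f=\Big(\sum\widehat{c_l'}+\sum\widehat{b_j}\Big)-\sum\widehat{a_i'}
\]
is a reduced representation of a nonnegative function. So all the $a_i'$ vanish and $g\ge\sum\widehat{a_i}$. Thus $E$ is a vector lattice, with $f^+=\sum\widehat{a_i}$ and $f^-=\sum\widehat{b_j}$. By Lemma \ref{L:meet},
\[
 \ip{\nabla f^+}{\nabla f^-}=\sum_{i,j}\ip{a_i}{b_j}\le0 .
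\]

Finally $\Z(\nabla,m)=\{x:\ip xa\le\sigma(a)\ \forall a\in\N\}$. This set equals $\Z$, since a point $x\notin\Z$ violates the inequality for $a=x-\Pi x$.
\end{proof}

For this lattice we write $s_z(f):=m(f)-\ip z{\nabla f}$, so that $s_z(\widehat a)=s_z(a)$. The description of $E_+$ gives
\begin{equation}\label{strict}
 f\in E_+,\ f\neq0\quad\Longrightarrow\quad s_z(f)>0\ \text{ for some }z\in\Z .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:main}]
By Lemmas \ref{L:i-ii}--\ref{L:suff}, conditions (i)--(iii) are equivalent and follow from (iv). All the conditions are invariant under translations, so let $0\in\Z$. Then $\Pi=\Pi\circ\Proj_{\H_\Z}$, and (ii) holds in $\H$ if and only if it holds in $\H_\Z$. In particular (v) implies (ii).

Assume (ii). By Proposition \ref{P:glue}, $\Z$ is a Beurling--Deny set of $\H_\Z$. The subset $\{0\}$ of $\H_\Z^\perp$ has the form \eqref{nonobtuse}, the normals being the vectors of an orthonormal basis and their opposites. The direct sum of the two lattices gives (iv).

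It remains to deduce (v) from (ii) when $\H$ is separable. We may assume $\H_\Z=\H$. We may also assume $\Z\ne\H$, since otherwise $\nabla=0$ will do. Let $(z_k)$ be dense in $\Z$, and let $z_*:=\sum\beta_kz_k$, where $\beta_k>0$, $\sum\beta_k=1$ and $\sum\beta_k\norm{z_k}<\infty$. Translate so that $z_*=0$, and take $E,\nabla,m$ from Proposition \ref{P:glue}. By \eqref{strict}, $m=\sum\beta_ks_{z_k}$ is strictly positive on $E_+\setminus\{0\}$. In particular $N(0)=\{0\}$. Also $m(|f|)$ is a lattice norm which is additive on $E_+$. So $E$ is a dense sublattice of some $L^1(\nu)$, with $m(f)=\int f\,d\nu$.

Choose $f_k\in E_+$ such that the pairs $(\nabla f_k,m(f_k))$ are dense among the pairs $(\nabla f,m(f))$ with $f\in E_+$. The corresponding inequalities already define $\Z$. Let $h:=\sum\gamma_kf_k\in L^1(\nu)$ with $\gamma_k>0$ and $\int h\,d\nu=1$, and let $\mu:=h\nu$ on $X:=\{h>0\}$. Consider the sublattice of those $f\in E$ for which $|f|$ is bounded by a multiple of $h$. It contains all the $f_k$. The map $f\mapsto f/h$ identifies it with a sublattice $\mathcal F_0$ of $L^\infty(\mu)$, on which $m$ is integration with respect to $\mu$.

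The space $\mathcal F_0$ is dense in $L^2(\mu)$. Indeed, let $0\le\psi\le1$ be measurable, let $g_j\in E$ tend to $\psi h$ in $L^1(\nu)$, and let $h_j$ be the partial sums of $h$. The functions $(g_j^+\wedge h_j)/h\in\mathcal F_0$ take values in $[0,1]$ and tend to $\psi$ in $L^1(\mu)$, hence in $L^2(\mu)$.

The map $\nabla$ is closable on $\mathcal F_0$. Indeed, let $g_j\to0$ in $L^2(\mu)$ with $\nabla g_j$ convergent. The sequences $\nabla g_j^\pm$ are bounded, and $\ip z{\nabla g_j^\pm}\le\int g_j^\pm d\mu\to0$ for all $z\in\Z$. So their weak cluster points lie in $N(0)=\{0\}$, and $\nabla g_j\to0$.

Let $\mathcal F$ be the domain of the closure, and let $g_j\in\mathcal F_0$ tend to $f\in\mathcal F$ in the graph norm. Then $|g_j|\to|f|$ in $L^2(\mu)$ and $\norm{\nabla|g_j|}\le\norm{\nabla g_j}$. Since the graph is weakly closed, $|f|\in\mathcal F$ and $\nabla|g_j|\rightharpoonup\nabla|f|$. This gives \eqref{BD} on $\mathcal F$. It also shows that the inequalities defining $\Z$ extend to $\mathcal F_+$.
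\end{proof}

\section{Applications}\label{S:appl}

We now specialize Theorem \ref{T:main} to some classes of convex sets. We write $\P=\Pbar$ for condition (i).

\subsection{Sets with interior points}

\begin{Thm}\label{T:int}
Assume that $\Z$ has nonempty interior. Then $\P=\Pbar$ if and only if $\Z$ has the form \eqref{nonobtuse} for some index set $I$, possibly empty or infinite.
\end{Thm}

\begin{proof}
The sets \eqref{nonobtuse} are Beurling--Deny sets. Conversely, let $\P=\Pbar$, and suppose that $\Z$ contains the ball of center $0$ and radius $r>0$. Take $E,\nabla,m$ from Proposition \ref{P:glue}. Since $\sigma(a)\ge r\norm a$, the functional $m$ is strictly positive and $r\norm{\nabla f}\le m(|f|)$. So $\nabla$ extends to a bounded Beurling--Deny map on the completion $L^1(\nu)$ of $E$, and the extension defines the same set $\Z$.

Every nonnegative $f\in L^1(\nu)$ is the sum of countably many positive multiples of indicators of atoms, and of a function $g\ge0$ such that $g\nu$ has no atoms. For each $k$ we can split $g$ into $k$ parts $g_i$ with disjoint supports and equal integrals. Then
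\[
 \norm{\nabla g}^2\le\sum_{i=1}^k\norm{\nabla g_i}^2\le\frac{m(g)^2}{r^2k},
\]
so $\nabla g=0$. Hence $\Z$ is defined by the inequalities $\ip z{\nabla1_A}\le\nu(A)$, where $A$ ranges over the atoms of finite measure. Distinct atoms are disjoint up to null sets, so their normals have nonpositive products.
\end{proof}

If $\dim\H<\infty$, then $\Z$ has interior points in its affine hull, and a family of nonzero vectors with pairwise nonpositive products is finite. So we recover the theorem of \cite{KreRec14}, which was not used above.

\subsection{Symmetric sets}

The condition $\Z=-\Z$ says that the dissipation does not change when the velocity is reversed. In this case the two extensions agree only when the constraint splits into independent scalar constraints.

\begin{Thm}\label{T:sym}
Assume that $\Z=-\Z$. Then $\P=\Pbar$ if and only if there are a measure space $(X,\mu)$, a measurable function $\rho:X\to[0,\infty]$ and a linear isometry of $\H$ onto $L^2(\mu)$ which maps $\Z$ onto the box $\{z:\ |z|\le\rho\ \text{a.e.}\}$.
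\end{Thm}

\begin{proof}
The projection on a box acts pointwise, and intervals satisfy (ii). So boxes satisfy (ii).

Conversely, assume (ii). Call a closed subspace $V\ne\{0\}$ a \emph{box factor} if $\Z=(\Z\cap V)+(\Z\cap V^\perp)$ and $\Z\cap V$ is a box in $V$, up to isometry. We claim that a box factor exists if $\H\ne\{0\}$. If $\H_\Z\ne\H$, a line orthogonal to $\H_\Z$ is one, with $\rho=0$. If $\Z=\H$, any line is one, with $\rho=\infty$.

In the remaining case \eqref{standing} holds and $N(p)\ne\{0\}$ for some $p$. Let $a,b\in N(p)$. Since $-b\in N(-p)=-N(p)$, formula \eqref{interval} gives $a\wedge(-b)=0$. By Lemma \ref{L:meet},
\begin{equation}\label{symacute}
 \ip ab\ge0\qquad\forall a,b\in N(p).
\end{equation}
So in the lattice $V:=V_p$ the norm is increasing on the positive cone, and disjoint positive elements are orthogonal. Thus $V$ is a Banach lattice, and it can be identified with a space $L^2(\mu)$.

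Let $\pi:=\Proj_V$ and $\rho:=\pi p$. Then $p+T(p)=\{x:\pi x\le\rho\}$, and by symmetry $|\pi z|\le\rho$ on $\Z$. Let $z\in\Z$ and $a\in N(p)$ satisfy $\pi z+a\le\rho$. By \eqref{LA}, the vector $b:=z+a-\Pi(z+a)$ lies in $N(p)$. Hence $\norm b^2\le\ip b{z+a-p}\le0$, that is $z+a\in\Z$. Symmetrically, $z-a\in\Z$ whenever $\pi z-a\ge-\rho$. So we can raise the component $\pi z$ to $\rho$, and then lower it to any $y$ with $|y|\le\rho$, without leaving $\Z$. This shows that $V$ is a box factor.

Take a maximal family $(V_\alpha)$ of mutually orthogonal box factors, and let $W$ be the orthogonal complement of their sum. Since $\Z$ is closed, it consists of the points whose components in $W$ and in every $V_\alpha$ belong to $\Z$. The symmetric set $\Z\cap W$ satisfies (ii) in $W$, so $W=\{0\}$ by maximality and the claim. The disjoint union of the measure spaces of the $V_\alpha$ gives the result.
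\end{proof}

\begin{Rem}
Let $\Omega\subseteq\R^d$ be a bounded domain, and let $\H=H^{-1}(\Omega)$ be the dual of $H^1_0(\Omega)$ with the Dirichlet norm. The one-sided constraint $\{z\le1\}$ is a Beurling--Deny set, with $E=H^1_0(\Omega)$, $\nabla=-\Delta$ and $m(f)=\int f$. Hence $\P=\Pbar$. For the dry friction constraint $\{|z|\le1\}$ we have $\P\neq\Pbar$. Indeed its normal cone at $p=1$ corresponds to all nonnegative functions of $H^1_0(\Omega)$, and these violate \eqref{symacute}.
\end{Rem}

\subsection{Bounded sets}

We call $\Z$ \emph{irreducible} if it is not a sum $\Z_1+\Z_2$ of two convex sets, each with more than one point, such that $\Z_1-\Z_1$ is orthogonal to $\Z_2-\Z_2$. A simplex is \emph{non-obtuse} if it has the form \eqref{nonobtuse} in its affine hull. This means that the gradients of its barycentric coordinates have pairwise nonpositive products.

\begin{Thm}\label{T:bdd}
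Assume that $\Z$ is bounded and irreducible. Then $\P=\Pbar$ if and only if $\Z$ is the closed convex hull of a set $X$ such that every nonempty finite subset of $X$ is the vertex set of a non-obtuse simplex. One can take for $X$ the set of extreme points of $\Z$.
\end{Thm}

\begin{proof}
If $X$ exists, then $\Z$ is the closure of an upward directed union of sets satisfying (ii). Since the projections converge pointwise and are nonexpansive, $\Z$ satisfies (ii).

Conversely, we may assume \eqref{standing} and $\H\ne\{0\}$. Take $E,\nabla,m$ from Proposition \ref{P:glue}. Since $\Z$ is weakly compact, $\N=\H$.

\emph{Step 1: $\ker\nabla$ is one dimensional.} The kernel contains $\widehat a+\widehat{(-a)}$, so it is not trivial. It is a sublattice by \eqref{BDplus}, and $m$ is strictly positive on its nonzero positive elements by \eqref{strict}. Suppose that its dimension exceeds one. Then it contains some $k\ne0$ with $m(k)=0$, and $k^+$ and $k^-$ are both nonzero. Put
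\[
 \H_1:=\clspan\{\nabla h:\ 0\le h\le k^+\},\qquad\H_2:=\H_1^\perp,
\]
with orthogonal projections $\pi_1,\pi_2$. Since $\nabla(k^+-h)=-\nabla h$, a vector lies in $\H_2$ as soon as its products with these $\nabla h$ are nonpositive. There are nonzero $a,b$ with $\widehat a\le k^+$ and $\widehat b\le k^-$. Then $a\in\H_1$ and $b\in\H_2$, so both spaces are nontrivial.

Let $f\in E_+$ and $g_j:=(f-jk^+)^+$. By \eqref{BDplus} we have $\norm{\nabla g_j}\le\norm{\nabla f}$. Let $x$ be a weak cluster point of $\nabla g_j$. For $0\le h\le k^+$ put $h_i:=(h-f/i)^+$. Then $h_i\wedge g_j=0$ for $j\ge i$, so $\ip x{\nabla h_i}\le0$.

Since $0\le h-h_i\le f/i$, we have $s_z(h-h_i)\to0$ for all $z\in\Z$. Hence $\ip{z-z'}{\nabla(h-h_i)}\to0$ for all $z,z'\in\Z$. As $\nabla h_i$ is bounded, $\nabla h_i\rightharpoonup\nabla h$. Therefore $\ip x{\nabla h}\le0$, and $x\in\H_2$. On the other hand $\nabla(f-g_j)=\nabla(f\wedge jk^+)\in\H_1$. It follows that $\nabla g_j\rightharpoonup\pi_2\nabla f$. For $z,z'\in\Z$ we now pass to the limit in
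\[
 \ip z{\nabla(f-g_j)}+\ip{z'}{\nabla g_j}\le m(f)
\]
and obtain $\ip{\pi_1z+\pi_2z'}{\nabla f}\le m(f)$. Thus $\Z=\pi_1\Z+\pi_2\Z$, which contradicts irreducibility.

\emph{Step 2: evaluation at extreme points.} By Step 1, $\ker\nabla=\R k$ with $k\ge0$ and $m(k)=1$. So $f\mapsto(z\mapsto s_z(f))$ is a linear bijection of $E$ onto the continuous affine functions on $\H$, and it sends $k$ to $1$. If $a=\nabla f$, then $f=\widehat a+\big(\min_{z\in\Z}s_z(f)\big)k$. Hence $f\ge0$ exactly when the corresponding function is nonnegative on $\Z$. By the Riesz representation theorem and separation, every positive linear functional on $E$ is then a nonnegative multiple of some $s_z$ with $z\in\Z$.

Let $x$ be an extreme point of $\Z$ and $f\in E$. The formula $\omega(g):=\sup_js_x(g\wedge jf^+)$, $g\in E_+$, is additive by the argument used in Proposition \ref{P:glue}. It defines a linear functional with $0\le\omega\le s_x$. By extremality $\omega=\theta s_x$ for some $\theta\in[0,1]$. Since $\omega(f^+)=s_x(f^+)$ and $\omega(f^-)=0$, one of the numbers $s_x(f^\pm)$ vanishes. Thus $s_x(|f|)=|s_x(f)|$.

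\emph{Step 3: conclusion.} Let $Y$ be a finite set of extreme points. By Step 2, the restrictions to $Y$ of affine functions form a vector sublattice of $\R^Y$. It contains the constants and separates points, so it is all of $\R^Y$. Hence $Y$ is affinely independent.

For $\xi\in\R^Y$ let $\nabla_Y\xi$ be the gradient of the affine interpolant of $\xi$ on the affine hull of $Y$. Its norm is the minimum of $\norm{\nabla f}$ over all $f\in E$ which take the values $\xi$ on $Y$. For such $f$, the element $|f|$ takes the values $|\xi|$. So $\norm{\nabla_Y|\xi|}\le\norm{\nabla_Y\xi}$. Choosing $\xi=1_{\{x\}}-1_{\{y\}}$ we see that the simplex spanned by $Y$ is non-obtuse. The Krein--Milman theorem concludes the proof.
\end{proof}

\begin{Rem}
By Fiedler's theorem \cite{Fie11}, a finite set spans a non-obtuse simplex if and only if its squared distances are the effective resistances of a connected network. So the condition on $X$ says that $\norm{x-y}^2$ is a resistance metric in the sense of Kigami \cite{Kig01}. For instance, $X=\{1_{[t,1]}:0\le t\le1\}\subseteq L^2(0,1)$ carries the metric $|s-t|$. Its closed convex hull is the set of nondecreasing functions with values in $[0,1]$.
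\end{Rem}

\subsection{Cones}

\begin{Thm}\label{T:cones}
Let $\Z$ be a closed convex cone with $\H_\Z=\H$, and let $N$ be its polar cone. The following are equivalent.
\begin{itemize}
\item[(a)] $\P=\Pbar$.
\item[(b)] $\Pi y-\Pi x\in\Z$ whenever $y-x\in\Z$.
\item[(c)] $\clspan N$ is a vector lattice with positive cone $N$, in which $\ip{f^+}{f^-}\le0$ for all $f$.
\end{itemize}
\end{Thm}

\begin{proof}
Assume (a). Let $w:=y-x\in\Z$ and $p:=\Pi y$. By \eqref{persist} with $z=p+w$ and $t=1$, the vector $y-p$ is normal to $\Z$ at $\Pi(p-w)$. So $\Pi x=\Pi(p-w)$, and (b) follows from \eqref{isotone} at the vertex, where $T(0)=\Z$. Condition (b) implies (c) by Proposition \ref{P:cone}. If (c) holds, then $\Z=\Z(\nabla,0)$, where $\nabla$ is the inclusion of $\clspan N$ in $\H$.
\end{proof}

This gives a sharp threshold in the Sobolev scale.

\begin{Prop}
Let $s\in\R$ and $\H=H^s(\R^d)$, with the norm $\norm{(1-\Delta)^{s/2}z}_{L^2}$. Let $\Z$ be the cone of nonnegative distributions in $\H$. Then $\P=\Pbar$ if and only if $-1\le s\le0$.
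\end{Prop}

\begin{proof}
Put $r:=-s$. By duality, condition (c) says that $H^r(\R^d)$, with the order of distributions, is a lattice in which $\norm{\,|f|\,}_{H^r}\le\norm f_{H^r}$. For $0\le r\le1$ this is classical. For $r<0$ it fails: two nonzero nonnegative test functions with disjoint supports have a positive product, because the Bessel kernel is positive.

Let $r>1$ and suppose that (c) holds. The lattice modulus of a test function $f$ lies below every test function which majorizes $\pm f$, so it is the pointwise modulus. Take $f_\lambda(x):=\chi(x)\sin(\lambda x_1)$, where $\chi\ge0$ is a test function with $\norm\chi_{L^2}=1$. Then $\lambda^{-2r}\norm{f_\lambda}^2_{H^r}\to\frac12$ as $\lambda\to\infty$. The Fourier coefficients $c_k$ of $|\sin|$ vanish for odd $k$ and satisfy $\sum k^2|c_k|^2=\frac12$. Fatou's lemma near the frequencies $(k\lambda,0,\dots,0)$ gives
\[
 \liminf_{\lambda\to\infty}\lambda^{-2r}\norm{\,|f_\lambda|\,}_{H^r}^2\ge\sum_k|k|^{2r}|c_k|^2\ge\frac{4^{r-1}}2>\frac12,
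\]
a contradiction.
\end{proof}

\subsection{Sweeping processes with varying shape}\label{SS:shape}

For Beurling--Deny sets the projection rule is also consistent with changes of shape, provided the right hand side of the constraint is interpolated affinely.

\begin{Prop}
Let $\nabla:E\to\H$ be a Beurling--Deny map, and let $m_0,m_1$ be linear functionals on $E$. Put $\C(t):=\Z(\nabla,(1-t)m_0+tm_1)$ for $t\in[0,1]$, and assume that $\C(0)$ and $\C(1)$ are nonempty. Then
\[
 \Proj_{\C(t)}\Proj_{\C(s)}y_0=\Proj_{\C(t)}y_0\qquad\forall y_0\in\C(0),\ 0<s<t\le1 .
\]
If moreover $\C$ is Lipschitz continuous in the Hausdorff distance, the sweeping process driven by $\C$ and starting from $y_0$ has the solution $y(t)=\Proj_{\C(t)}y_0$.
\end{Prop}

\begin{proof}
Each $\C(t)$ contains $(1-t)\C(0)+t\,\C(1)$, so it is nonempty. Put $p:=\Proj_{\C(s)}y_0$, $a:=y_0-p$, $\theta:=(t-s)/s$ and $x:=p+\theta(p-y_0)$. By Lemma \ref{L:suff}, $a$ is normal to $\C(t)$ at $\Proj_{\C(t)}x$. Hence $p=x+\theta a$ and $y_0=x+(1+\theta)a$ have the same projection on $\C(t)$. By induction, the catching-up algorithm gives $\Proj_{\C(t)}y_0$ for every partition of $[0,t]$. Its convergence \cite{Mor77} proves the last assertion.
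\end{proof}

\end{document}
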